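\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hz}{\hat z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Tight Linear Convergence in Games with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Optimistic Gradient Descent-Ascent (WOGDA) compensates for a feedback delay $m$ by predicting rewards $n$ steps ahead. In unconstrained bilinear games with condition number $\kappa$, Fujimoto, Abe, and Ariu proved the rate $\exp(-\Omega(t/(\kappa^6m^5)))$ for $n=1$ and $\exp(-\Omega(t/(\kappa^6m^2\log m)))$ for $n=m/2+1$. We show that the best rate over all step sizes is $\exp(-\Theta(n^2t/(\kappa^2(n+m)^3)))$, for every prediction length and every regular payoff matrix. The two exponents above become $t/(\kappa^2m^3)$ and $t/(\kappa^2m)$. We also find the exact step-size threshold for convergence. The upper bound extends to constrained monotone games with an error bound, including all zero-sum matrix games. With extra prediction, it also holds when delays vary with time and differ between the players. Finally, adding one moving average to WOGDA improves the exponent to $t/(\kappa m)$, which is optimal among linear-span methods.
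\end{abstract}

\section{Introduction}
Optimistic algorithms converge in zero-sum games because a recent reward predicts the next one well. Delayed feedback damages this prediction, and a delay of one round can already cause divergence~\cite{faa25}. WOGDA repairs the prediction by giving the last observed reward the weight $n+m$, where $m$ is the delay and $n$ is the prediction length.

Fujimoto, Abe, and Ariu~\cite{faa26} proved that WOGDA converges linearly in unconstrained bilinear games. Their experiments showed much faster convergence than their theorems, and they left this gap open. They also conjectured that extra prediction tolerates uncertain delays. The table lists the number of rounds per constant-factor decrease of the distance to equilibrium.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Proved in \cite{faa26} & Observed in \cite{faa26} & This paper\\
\midrule
$n=1$ & $O(\kappa^6m^5)$ & $m^3$ & $\Theta(\kappa^2m^3)$\\
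$n=m/2+1$ & $O(\kappa^6m^2\log m)$ & $m$ & $\Theta(\kappa^2m)$\\
general $n$ & -- & -- & $\Theta(\kappa^2(n+m)^3/n^2)$\\
$n=m/2+1$, with an anchor & -- & -- & $O(\kappa m)$\\
\bottomrule
\end{tabular}
\end{center}

We make three contributions.
\begin{itemize}
\item {\bf We determine the rate of WOGDA.} Our upper and lower bounds agree up to absolute constants in the exponent, simultaneously in $m$, $n$, and $\kappa$. We also characterize exactly the step sizes for which it converges.
\item {\bf We allow constraints, nonlinear rewards, and varying delays.} The upper bounds hold in monotone games with an error bound. With extra prediction, the players need to know only an upper bound on the delays.
\item {\bf We accelerate the dependence on the condition number.} A time-invariant variant that stores one more vector replaces $\kappa^2$ by $\kappa$ in the same generality.
\end{itemize}

\paragraph{Games with delayed feedback:} Enlarging the optimistic step to offset a delay appears in \cite{hsieh,ao,faa25}. In polymatrix zero-sum games, Ao, Cen, and Chi~\cite{ao} obtain linear convergence to an entropy-regularized equilibrium, and \cite{faa25} proves convergence to a Nash equilibrium, without a rate, for steps of order $m^{-2}$. Adibi, Mitra, and Hassani~\cite{adibi} study delayed extragradient and gradient descent-ascent. Esposito et al.~\cite{esposito} obtain optimal regret under arbitrary delays with a different algorithm, which controls averaged strategies. Censor and Shehu~\cite{censor} determine the minimax sublinear rates for a constant delay by scheduling undelayed methods. We compare our results with scheduling in \S\ref{s:disc}.

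\paragraph{Analysis based on a future iterate:} The proof in \cite{faa26}, following \cite{mokhtari}, compares WOGDA with an implicit method and bounds the norm of the difference. We start instead from the usual projection inequalities for optimistic methods and an error bound, as in \cite{tseng,wei}. The new step is to compare the played strategy with the algorithm's own auxiliary iterate $2(n+m)$ rounds after the delayed one. The strategy is nearly the midpoint of these two iterates. Along the segment joining them, monotonicity gives the leading error term a favorable sign.

\section{Monotone Game}
Players X and Y choose $z=(x,y)\in\Z=\mathcal X\times\mathcal Y$, where both factors are nonempty closed convex subsets of Euclidean spaces. In round $t$, each player's reward is its own block of $w_t=W(z_t)$. For the bilinear game $\max_x\min_y x^{\mathrm T}By$, we have $W(z)=Az=(By,-B^{\mathrm T}x)$.

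\subsection{Delayed Feedback}
Fix an integer $m\ge0$. In round $t>m+1$, player $i\in\{\mathrm X,\mathrm Y\}$ has its rewards of rounds $1,\dots,\tau_i(t)$, where
\[
t-m-1\le\tau_i(t)\le t-1 .
\]
We call this \emph{bounded delay}; the functions $\tau_i$ are otherwise arbitrary. The model of \cite{faa26} is \emph{constant delay}, where $\tau_i(t)=t-m-1$. For a sequence $f_s=(f_s^{\mathrm X},f_s^{\mathrm Y})$, write $f_{[t]}=(f^{\mathrm X}_{\tau_{\mathrm X}(t)},f^{\mathrm Y}_{\tau_{\mathrm Y}(t)})$. Then
\begin{equation}\label{e:block}
\|f_{[t]}\|\le\sqrt2\max_{t-m-1\le s<t}\|f_s\|.
\end{equation}

\subsection{Notation and Assumption}
Let $\Pi$ be the Euclidean projection onto $\Z$, and let $\mathcal N(z)$ be the normal cone of $\Z$ at $z$. The set of equilibria is $\Z_*=\{z\in\Z:W(z)\in\mathcal N(z)\}$.

\begin{assumption}[Monotone Game with Error Bound]\label{a:main}
The set $\Z_*$ is nonempty, and there are $0<\mu\le L$ such that, for all $z,z'\in\Z$ and $\nu\in\mathcal N(z)$,
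\begin{gather*}
\ip{W(z)-W(z')}{z-z'}\le0,\qquad \|W(z)-W(z')\|\le L\|z-z'\|,\\
\mu\dist(z,\Z_*)\le\|W(z)-\nu\|.
\end{gather*}
We put $\kappa=L/\mu$.
\end{assumption}

The setting of \cite{faa26} is the unconstrained bilinear game with a regular (invertible) matrix $B$. There $L=\lambda_{\max}$ and $\mu=\lambda_{\min}$ are the extreme singular values of $B$, so our $\kappa$ equals theirs. Singular and rectangular $B\ne0$ are also covered, with $\mu$ the smallest nonzero singular value.

\paragraph{Remark:} The assumption holds for some $\mu>0$ whenever $W$ is affine and monotone and $\Z$ is a polytope. Indeed, Robinson~\cite{robinson} proved that polyhedral multifunctions are locally upper Lipschitz. Applied to $(\mathcal N-W)^{-1}$ at $0$, this gives the error bound when $\|W(z)-\nu\|$ is small, and boundedness of $\Z$ gives it otherwise. Under constant delay we never use the product structure of $\Z$, so polymatrix zero-sum games with any number of players are included.

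\section{Algorithm}
Let $n\ge1$ with $2n$ an integer, and put
\[
M=m+1,\qquad N=n+m .
\]

\subsection{WOGDA}
Given a step size $\eta>0$ and arbitrary $\hz_0,z_1,\dots,z_M\in\Z$, WOGDA sets $g_t=\eta w_t$ and
\begin{equation}\label{e:alg}
\hz_t=\Pi(\hz_{t-1}+g_t)\quad(t\ge1),\qquad z_t=\Pi(\hz_{[t]}+Ng_{[t]})\quad(t>M).
\end{equation}
Without constraints and with constant delay, this is exactly the algorithm of \cite{faa26}.

\subsection{Anchored WOGDA}
Given also $\beta>0$ and $a_0\in\Z$, Anchored WOGDA runs \eqref{e:alg} with
\begin{equation}\label{e:anchor}
q_t=\hz_{t-1}-a_{t-1},\qquad g_t=\eta(w_t-\beta q_t),\qquad a_t=a_{t-1}+\eta\beta q_t .
\end{equation}
Setting $\beta=0$ recovers WOGDA. Attraction to a moving average $a_t$ is the idea of the Heavy Anchor dynamics of Gadjov and Pavel~\cite{gadjov}; see also the periodically updated anchors of \cite{abe}.

\paragraph{Interpretation:} A player updates its blocks of $\hz$, $g$, and $a$ whenever its next reward arrives, and plays from the latest values. If rewards arrive in order, it stores $O(1)$ vectors and needs no timestamps.

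\section{Tight Linear Convergence of WOGDA}
We measure the distance of the whole state from equilibrium by
\[
D_t=\min_{z_*\in\Z_*}\max\{\|\hz_t-z_*\|,\|z_{t+1}-z_*\|,\dots,\|z_{t+M}-z_*\|\}.
\]
When $\beta>0$, the maximum also includes $\|a_t-z_*\|$. In particular, $\dist(z_{t+1},\Z_*)\le D_t$. Below, $c,C,C'>0$ are absolute constants. We consider two conditions:
\begin{align}
&\text{constant delay and }\ \eta L\le c\sqrt{n/N^3};\tag{C}\label{C}\\
&\text{bounded delay and }\ \eta L\le c\,n/N^2.\tag{B}\label{B}
\end{align}

\subsection{Convergence for Every Prediction Length}
\begin{theorem}[Linear Convergence of WOGDA]\label{t:upper}
Under Assumption~\ref{a:main} and either \eqref{C} or \eqref{B}, WOGDA satisfies $D_t\le C\exp(-n\eta^2\mu^2t/C)D_0$ for all $t\ge0$. In particular, the largest step size in \eqref{C} gives
\[
D_t\le C\exp\left(-\frac{n^2t}{C'\kappa^2(n+m)^3}\right)D_0 .
\]
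For $n=m/2+1$, the largest step size in \eqref{B} gives, under every bounded delay,
\[
D_t\le C\exp\left(-\frac{t}{C'\kappa^2(m+1)}\right)D_0 .
\]
\end{theorem}

\paragraph{Connection to prior research:} The exponents of Theorems 4.1 and 4.2 of \cite{faa26} improve by factors of order $\kappa^4m^2$ and $\kappa^4m\log m$, respectively. Moreover, the step size no longer depends on $\kappa$.

\subsection{Exact Threshold and Matching Lower Bound}
In the setting of \cite{faa26}, one round of WOGDA is a linear map of $(\hz_t,z_{t+1},\dots,z_{t+M})$. Its spectral radius $\varrho(\eta)$ is the asymptotic convergence factor from the worst initial state.

\begin{theorem}[Tightness]\label{t:lower}
Consider any unconstrained bilinear game with regular $B$ and constant delay. The equation $\tan(M\theta)=(2N+1)\tan(\theta/2)$ has a unique solution $\theta_*\in(0,\pi/(2M))$. WOGDA converges to the equilibrium from every initial state if and only if
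\[
\eta\lambda_{\max}<\alpha_*:=\frac{\sin(M\theta_*)}{N+1/2}.
\]
This threshold satisfies
\begin{equation}\label{e:thr}
\frac{n-1/2}{(N+1/2)^3}<\alpha_*^2\le\frac{4(n-1/2)}{(N+1/2)^3}.
\end{equation}
Furthermore, every $\eta>0$ satisfies
\[
\varrho(\eta)\ge\exp(-Cn\eta^2\lambda_{\min}^2)\qquad\text{and}\qquad\varrho(\eta)\ge\exp\left(-\frac{C'n^2}{\kappa^2(n+m)^3}\right).
\]
\end{theorem}

\paragraph{Necessity of extra prediction:} In every such game, Theorems~\ref{t:upper} and~\ref{t:lower} give
\[
\sup_{\eta>0}\log\frac1{\varrho(\eta)}=\Theta\left(\frac{n^2}{\kappa^2(n+m)^3}\right).
\]
Thus the best prediction length has order $m+1$, and it is faster than $n=1$ by a factor $\Theta((m+1)^2)$. For $m=0$ and $n=1$, we recover the known threshold $\alpha_*=1/\sqrt3$ of optimistic gradient descent-ascent; see \cite{zhang,montbrun}.

\subsection{Acceleration by Anchoring}
\begin{theorem}[Linear Convergence of Anchored WOGDA]\label{t:acc}
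Let $0<\beta\le\mu$. Under Assumption~\ref{a:main} and either \eqref{C} or \eqref{B}, Anchored WOGDA satisfies $D_t\le C\exp(-\eta\beta t/C)D_0$ for all $t\ge0$. In particular, $n=m/2+1$, $\eta=cn/(N^2L)$, and $\beta=\mu$ give, under every bounded delay,
\[
D_t\le C\exp\left(-\frac{t}{C'\kappa(m+1)}\right)D_0 .
\]
\end{theorem}

For $\kappa\ge2$, no linear-span method has a worst-case exponent of larger order. Appendix~\ref{s:span} recalls the classical argument.

\section{Proof of Theorems \ref{t:upper} and \ref{t:acc}}
We treat $0\le\beta\le\mu$ together. In \S\ref{s:step} we derive a one-round inequality, in \S\ref{s:error} we bound its error term, and in \S\ref{s:comb} we deduce the rates. Theorem~\ref{t:lower} is proved in Appendix~\ref{s:spec}.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that \emph{do not depend on $c$}. We take $c\le1/10$ and decrease it finitely many times. Put
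\[
\varepsilon=N\eta L,\qquad\gamma=\eta\beta\le\eta L,\qquad K=2N,\qquad J=K-M,\qquad H=\lceil1/(\eta L)\rceil .
\]
Let $n'=n$ under \eqref{C} and $n'=N$ under \eqref{B}. In both cases,
\begin{equation}\label{e:small}
\varepsilon\le\varepsilon\sqrt{N/n}\le c,\qquad\varepsilon n'\le cn,\qquad5K\le H\le2/(\eta L).
\end{equation}
Write $v_t=\hz_t-\hz_{t-1}$ and $e_t=z_t-\hz_{t-1}$. Since $g_t-v_t\in\mathcal N(\hz_t)$, for all $z\in\Z$ we have
\begin{equation}\label{e:proj}
\tfrac12\big(\|\hz_t-z\|^2-\|\hz_{t-1}-z\|^2+\|v_t\|^2\big)\le\ip{g_t}{\hz_t-z},\qquad\|v_t\|^2\le\ip{g_t}{v_t}.
\end{equation}

\subsection{Analysis of One Round}\label{s:step}
For $t>M$, define the midpoint $o_t=(\hz_{[t]}+\hz_{t+J})/2$ and
\begin{align*}
U_t&=\sum_{s=t-M+1}^{t+J}\|v_s\|^2,\qquad Q_t=\frac{U_t}2-\frac{\|\hz_{t+J}-\hz_{[t]}\|^2}{2K}+\frac{\|z_t-o_t\|^2}{N},\\
E_t&=\ip{g_t-g_{[t]}}{\hz_{t+J}-z_t}+\sum_{s=t+1}^{t+J}\ip{g_s-g_t}{v_s}.
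\end{align*}
The sum $U_t$ has $K$ terms. By Cauchy--Schwarz in each player's block, any two of $\hz_{[t]},\hz_{t-1},\hz_{t+J}$ are within $\sqrt{KU_t}$ of each other. Hence $Q_t\ge0$ and $\|z_t-o_t\|\le\sqrt{NQ_t}$.

\begin{lemma}[One-Round Inequality]\label{l:step}
For all $t>M$ and $z\in\Z$,
\[
\tfrac12\|\hz_t-z\|^2-\tfrac12\|\hz_{t-1}-z\|^2+\ip{g_t}{z-z_t}\le-\tfrac12\|v_t\|^2+\tfrac12U_t-\sum_{s=t+1}^{t+J}\|v_s\|^2-Q_t+E_t .
\]
\end{lemma}
\begin{proof}
By \eqref{e:proj}, the left side is at most $-\frac12\|v_t\|^2+\ip{g_t}{\hz_t-z_t}$. The definition of $E_t$ gives
\[
\ip{g_t}{\hz_t-z_t}=\ip{g_{[t]}}{\hz_{t+J}-z_t}-\sum_{s=t+1}^{t+J}\ip{g_s}{v_s}+E_t .
\]
Apply the second inequality of \eqref{e:proj} to the sum. For the first term, the projection defining $z_t$ gives
\[
\ip{g_{[t]}}{\hz_{t+J}-z_t}\le\frac{\ip{z_t-\hz_{[t]}}{\hz_{t+J}-z_t}}N=\frac{\|\hz_{t+J}-\hz_{[t]}\|^2}{4N}-\frac{\|z_t-o_t\|^2}N=\frac{U_t}2-Q_t.\qedhere
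\]
\end{proof}

Under constant delay, $Q_t$ also controls the deviation from motion along a line. Define
\[
\bar v_t=\frac{\hz_{t+J}-\hz_{t-M}}K,\qquad\ell_{t,s}=\hz_{t-M}+(s-t+M)\bar v_t\quad(t-M\le s\le t+J).
\]
By convexity, $\ell_{t,s}\in\Z$. The first two terms of $Q_t$ add up to $\frac12\sum_{s=t-M+1}^{t+J}\|v_s-\bar v_t\|^2$. Therefore
\begin{equation}\label{e:line}
\|\bar v_t\|^2\le U_t/K,\qquad\|\hz_s-\ell_{t,s}\|\le\sum_{r=t-M+1}^{t+J}\|v_r-\bar v_t\|\le2\sqrt{NQ_t}.
\end{equation}
Since $o_t=\ell_{t,t-1}+n\bar v_t$, we get $\|e_t\|\le3\sqrt{NQ_t}+n\|\bar v_t\|$. Under bounded delay, we still have $\|e_t\|\le\sqrt{NQ_t}+\sqrt{KU_t}$. In both cases,
\begin{equation}\label{e:e}
\|e_t\|^2\lesssim NQ_t+(n')^2U_t/N .
\end{equation}

\subsection{Evaluation of Error}\label{s:error}
Fix $z_*\in\Z_*$ attaining $D_0$, and put $g_*=\eta W(z_*)$. If $\beta=0$, the anchor does not affect the play, and we set $a_t=z_*$. Let
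\[
R_t=\max\Big\{D_0,\max_{0\le s\le t}\|\hz_s-z_*\|\Big\}.
\]

\begin{lemma}[Growth Bound]\label{l:growth}
For all $t\ge1$,
\[
\|a_t-z_*\|\le R_{t-1},\quad\|z_t-z_*\|\le2R_{t-1},\quad\|g_t-g_*\|\le4\eta LR_{t-1},\quad R_t\le(1+4\eta L)R_{t-1}.
\]
\end{lemma}
\begin{proof}
The anchor $a_t$ is a convex combination of $a_0,\hz_0,\dots,\hz_{t-1}$. This gives the first bound and $\|q_t\|\le2R_{t-1}$, so the second bound implies the third. Since $z_*=\Pi(z_*+\theta g_*)$ for all $\theta\ge0$ and $\Pi$ is nonexpansive, the third implies the fourth. The second holds for $t\le M$ by definition. For $t>M$, induction and \eqref{e:block} give $\|z_t-z_*\|\le\sqrt2(1+4\varepsilon)R_{t-1}\le2R_{t-1}$.
\end{proof}

Now fix integers $2H\le t_1<t_2$. In this subsection, $\sum_t$ runs over $t_1<t\le t_2$. Put
\[
R=R_{t_2},\quad S=\sum_t\|v_t\|^2,\quad Q=\sum_tQ_t,\quad P=\gamma\sum_t\|q_t\|^2,\quad\Lambda=nS+Q+P+R^2 .
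\]
By Lemma~\ref{l:growth}, for $s\le t_2+H$ the points $\hz_s,z_s,a_s$ are within $O(R)$ of $z_*$, and $\|g_s-g_*\|\lesssim\eta LR$.

\begin{lemma}[Shifted Sums]\label{l:shift}
For every integer $j$ with $|j|\le H$,
\[
\sum_t\|v_{t+j}\|^2=S+O(\eta LR^2)\lesssim\Lambda/n,\qquad\gamma\sum_t\|q_{t+j}\|^2\lesssim\Lambda .
\]
\end{lemma}
\begin{proof}
A shift changes the range of summation by at most two intervals $(k,k']\subseteq(H,t_2+H]$, each of length at most $H$. The second claim follows from $\|q_s\|\lesssim R$ and $\gamma H\le2$. For the first, since $n\eta L\le1$, it suffices to show $\sum_{k<s\le k'}\|v_s\|^2\lesssim\eta LR^2$.

Let $f_s=\ip{g_*}{z_*-\hz_s}\ge0$. The first inequality of \eqref{e:proj}, with $z=z_*$, gives
\[
f_s\le\tfrac12\|\hz_{s-1}-z_*\|^2-\tfrac12\|\hz_s-z_*\|^2+O(\eta LR^2).
\]
Averaging over $(k-H,k]$, we find $s_0$ in that interval with $f_{s_0}\lesssim\eta LR^2$. The second inequality of \eqref{e:proj} reads $\|v_s\|^2\le f_{s-1}-f_s+\ip{g_s-g_*}{v_s}$, so
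\[
\|v_s\|^2\le2(f_{s-1}-f_s)+O(\eta^2L^2R^2).
\]
Sum this over $(s_0,k']$, which has at most $2H$ elements.
\end{proof}

\begin{lemma}[Evaluation of Error Term]\label{l:error}
If $c$ is small enough, then $\eta L\sum_t\|e_t\|^2\lesssim c\Lambda$ and $\sum_tE_t\lesssim c\Lambda$.
\end{lemma}
\begin{proof}
Let $V_t=\sum_{|s-t|\le2K}\|v_s\|$ and $V'_t=\gamma\sum_{|s-t|\le2K}\|q_s\|$. These are the local path lengths of $\hz$ and $a$. Lemma~\ref{l:shift}, Cauchy--Schwarz, and $N\gamma\le1$ give
\begin{equation}\label{e:sums}
\sum_tU_t\lesssim\frac{N\Lambda}n,\qquad\sum_tV_t^2\lesssim\frac{N^2\Lambda}n,\qquad\sum_t(V'_t)^2\lesssim N\Lambda .
\end{equation}
By \eqref{e:e},
\begin{equation}\label{e:esum}
\sum_t\|e_t\|^2\lesssim\big(N+(n')^2/n\big)\Lambda .
\end{equation}
Since $\eta L(n')^2\le\varepsilon n'\le cn$, the first claim follows.

\emph{Variation of the rewards.} Let $G_t$ be the diameter of $\{g_s:|s-t|\le K\}$, and take $r,s\in[t-K,t+K]$. Their delayed indices lie in $[t-K-M,t+K]$. This interval is covered by the two overlapping windows that define $G_t$ and $G_{t-M}$. Nonexpansiveness in each block gives
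\[
\|z_s-z_r\|\le\sqrt2\big(V_t+N(G_t+G_{t-M})\big).
\]
Also, $\|g_s-g_r\|\le\eta L(\|z_s-z_r\|+V_t+V_t')$ by \eqref{e:anchor}. Hence
\[
G_t\lesssim\eta L(V_t+V'_t)+\varepsilon(G_t+G_{t-M}).
\]
Square and sum. The $M$ boundary terms $G_s^2$ with $t_1-M<s\le t_1$ total $O(M\eta^2L^2R^2)\lesssim\Lambda/n$. Using \eqref{e:sums} and $n\le N$, we get $\sum_tG_t^2\lesssim\varepsilon^2\Lambda/n+\varepsilon^2\sum_tG_t^2$. For small $c$, this yields
\begin{equation}\label{e:G}
\sum_tG_t^2\lesssim\varepsilon^2\Lambda/n .
\end{equation}

\emph{Case \eqref{B}.} The definition of $E_t$ gives $E_t\lesssim G_t(\sqrt{NU_t}+\sqrt{NQ_t})$. By Cauchy--Schwarz, \eqref{e:sums}, and \eqref{e:G}, we obtain $\sum_tE_t\lesssim\varepsilon N\Lambda/n\le c\Lambda$.

\emph{Case \eqref{C}.} Substitute $\hz_{t+J}-z_t=N\bar v_t+(o_t-z_t)$ and $v_s=\bar v_t+(v_s-\bar v_t)$ in $E_t$. By \eqref{e:line},
\begin{equation}\label{e:E}
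E_t\le N\ip{g_t-g_{t-M}}{\bar v_t}+\sum_{s=t+1}^{t+J}\ip{g_s-g_t}{\bar v_t}+3G_t\sqrt{NQ_t}.
\end{equation}
Define the rewards along the segment by $\bar g_{t,s}=\eta W(\ell_{t,s})-\gamma(\ell_{t,s}-a_t)$. Since $\ell_{t,s}-\ell_{t,r}=(s-r)\bar v_t$, monotonicity gives
\[
\ip{\bar g_{t,s}-\bar g_{t,r}}{\bar v_t}\le0\qquad(r\le s).
\]
Thus every inner product in \eqref{e:E} becomes nonpositive when each $g_s$ is replaced by $\bar g_{t,s}$. To bound the cost of this replacement, \eqref{e:line} gives
\begin{align*}
\|g_s-\bar g_{t,s}\|&\le\eta L\big(\|z_s-\ell_{t,s}\|+\|\hz_{s-1}-\ell_{t,s}\|+\|a_{s-1}-a_t\|\big)\\
&\lesssim\eta L\big(\|e_s\|+\|v_s\|+\sqrt{NQ_t}+V_t'\big).
\end{align*}
Fix $j\in[-M,J]$. We have $\sum_t\|e_{t+j}\|^2\lesssim N\Lambda$ by \eqref{e:esum} with $n'=n$, because the shift adds at most $K$ terms of size $O(R^2)$. Together with Lemma~\ref{l:shift} and \eqref{e:sums}, this gives
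\[
\sum_t\|g_{t+j}-\bar g_{t,t+j}\|^2\lesssim\eta^2L^2N\Lambda,\qquad\sum_t\|\bar v_t\|^2\lesssim\Lambda/n .
\]
The coefficients of the $g_s$ in the inner products of \eqref{e:E} have total absolute value at most $2N+2J\le6N$. Cauchy--Schwarz, \eqref{e:G}, and \eqref{e:small} now yield
\[
\sum_tE_t\lesssim N\cdot\eta L\sqrt{N\Lambda}\cdot\sqrt{\Lambda/n}+\varepsilon\sqrt{\Lambda/n}\cdot\sqrt{N\Lambda}\lesssim\varepsilon\sqrt{N/n}\,\Lambda\le c\Lambda.\qedhere
\]
\end{proof}

\subsection{Combination of the Estimates}\label{s:comb}
\begin{theorem}[Analysis of WOGDA]\label{t:energy}
If $c$ is small enough, then $\sup_tR_t\lesssim D_0$ and
\begin{equation}\label{e:energy}
\sum_{t>2H}\big(n\|v_t\|^2+\gamma\|q_t\|^2\big)\lesssim D_0^2,\qquad\eta L\sum_{t>2H}\|e_t\|^2\lesssim cD_0^2 .
\end{equation}
Moreover, for all $2H\le t_1<t_2$ and $z\in\Z$,
\begin{equation}\label{e:regret}
\sum_{t=t_1+1}^{t_2}\ip{g_t}{z-z_t}\le\tfrac12\|\hz_{t_1}-z\|^2+O(cD_0^2).
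\end{equation}
\end{theorem}
\begin{proof}
Sum Lemma~\ref{l:step} over $(t_1,t_2]$. By Lemma~\ref{l:shift}, the first three terms on its right side sum to
\[
(-\tfrac12+N-J)S+O(N\eta LR^2)=-(n-\tfrac12)S+O(c\Lambda).
\]
Using Lemma~\ref{l:error} and $n\ge1$, we obtain
\begin{equation}\label{e:summed}
\tfrac12\|\hz_{t_2}-z\|^2+\sum_{t=t_1+1}^{t_2}\ip{g_t}{z-z_t}+\tfrac n2S+Q\le\tfrac12\|\hz_{t_1}-z\|^2+O(c\Lambda).
\end{equation}
Take $z=z_*$. Monotonicity gives $\ip{w_t}{z_*-z_t}\ge0$. Since $z_t=e_t+q_t+a_{t-1}$ and $a_t-a_{t-1}=\gamma q_t$,
\begin{align*}
\ip{g_t}{z_*-z_t}&\ge\gamma\ip{q_t}{e_t}+\gamma(1-\tfrac\gamma2)\|q_t\|^2+\tfrac12\|a_t-z_*\|^2-\tfrac12\|a_{t-1}-z_*\|^2\\
&\ge\tfrac\gamma2\|q_t\|^2-\gamma\|e_t\|^2+\tfrac12\|a_t-z_*\|^2-\tfrac12\|a_{t-1}-z_*\|^2 .
\end{align*}
Insert this in \eqref{e:summed} and use Lemma~\ref{l:error} again. The result is
\[
\|\hz_{t_2}-z_*\|^2+nS+Q+P\le2R_{t_1}^2+O(c\Lambda).
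\]
For small $c$, the last term is at most $\Lambda/2$. Taking $t_1=2H$, we get for every $t_2>2H$
\[
\|\hz_{t_2}-z_*\|^2+\tfrac12(nS+Q+P)\le2R_{2H}^2+\tfrac12R_{t_2}^2 .
\]
Maximizing over $t_2\le t$ gives $R_t\le2R_{2H}$, and $R_{2H}\lesssim D_0$ by Lemma~\ref{l:growth}. The same inequality then gives $\Lambda\lesssim D_0^2$. This bound extends to all $t_1\ge2H$, because the summands of $S,Q,P$ are nonnegative. Now \eqref{e:energy} follows from the definition of $\Lambda$ and Lemma~\ref{l:error}, and \eqref{e:regret} follows from \eqref{e:summed}.
\end{proof}

\begin{lemma}[Halving the Distance]\label{l:half}
Let $c$ be small enough. Suppose that $z'\in\Z_*$ satisfies $\|\hz_k-z'\|\le D_0/8$ and, if $\beta>0$, also $\|a_k-z'\|\le D_0/8$. Then $D_{k+M}\le D_0/2$.
\end{lemma}
\begin{proof}
All iterates are within $O(D_0)$ of $z'$, so $\|g_s-\eta W(z')\|\lesssim\eta LD_0$ for all $s$. By nonexpansiveness, $\|\hz_s-z'\|\le(1/8+O(\varepsilon))D_0$ for $k\le s\le k+2M$. If $\beta>0$, the same bound holds for $a_{k+M}$ by convexity. For $k+M<s\le k+2M$, \eqref{e:block} gives $\|z_s-z'\|\le\sqrt2(1/8+O(\varepsilon))D_0$. All these bounds are at most $D_0/2$ for small $c$.
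\end{proof}

Any tail of a run is again a run under the same condition \eqref{C} or \eqref{B}. Also, $D_t\lesssim D_0$ for all $t$ by Theorem~\ref{t:energy} and Lemma~\ref{l:growth}. Suppose that, for every run, Lemma~\ref{l:half} applies with some $k$ such that $k+M\le T$. Iterating then gives
\begin{equation}\label{e:iterate}
D_t\lesssim2^{-\lfloor t/T\rfloor}D_0 .
\end{equation}
It remains to bound $T$.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Here $\beta=0$. Apply the error bound at $\hz_t$ with $\nu=(g_t-v_t)/\eta$:
\[
\eta\mu\dist(\hz_t,\Z_*)\le\|v_t\|+\eta L\|\hz_t-z_t\|\le2\|v_t\|+\eta L\|e_t\|.
\]
Since $n\eta L\le1$, \eqref{e:energy} gives $n\eta^2\mu^2\sum_{t>2H}\dist(\hz_t,\Z_*)^2\lesssim D_0^2$. Hence Lemma~\ref{l:half} applies with some $k\le2H+O(1/(n\eta^2\mu^2))$. Because $M\le H\le2/(n\eta^2\mu^2)$, \eqref{e:iterate} holds with $T\lesssim1/(n\eta^2\mu^2)$. The two displayed rates follow by substitution, using $N\le3n\le3(m+1)$ when $n=m/2+1$.
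\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:acc}]
We find a window in which the play stays near the anchor, and show that the anchor is then near equilibrium. Let $h=\lceil1/\gamma\rceil$, so that $1\le\gamma h\le2$. By \eqref{e:energy},
\[
\sum_{k\ge2H}\Big(\|q_{k+1}\|^2+\gamma\sum_{t=k+1}^{k+h}\|q_t\|^2\Big)\lesssim D_0^2/\gamma .
\]
Choose $k\in[2H,2H+O(1/(c\gamma))]$ whose summand is at most $cD_0^2$, and put $a=a_k$. Then $\|\hz_k-a\|\le\sqrt cD_0$. For $k<t\le k+h$, Cauchy--Schwarz gives $\|a_{t-1}-a\|\le\sqrt{2c}\,D_0$. Since $z_t-a=e_t+q_t+(a_{t-1}-a)$, Cauchy--Schwarz and \eqref{e:energy} also give
\begin{equation}\label{e:near}
\gamma\sum_{t=k+1}^{k+h}\big(\|z_t-a\|+\|q_t\|\big)\lesssim\sqrt c\,D_0 .
\end{equation}

A continuous strongly monotone variational inequality on a nonempty closed convex set has a solution~\cite[Theorem 2.3.3]{fp}. So there is $p\in\Z$ with $W(p)-\beta(p-a)\in\mathcal N(p)$. By monotonicity,
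\[
\ip{W(z)}{p-z}\ge\ip{W(p)}{p-z}\ge\beta\ip{p-a}{p-z}\qquad(z\in\Z).
\]
At $z=z_*$ the left side is nonpositive, which gives $\|p-a\|\le\|z_*-a\|\lesssim D_0$. At $z=z_t$, we therefore obtain
\[
\ip{g_t}{p-z_t}\ge\gamma\|p-a\|^2-O(D_0)\,\gamma\big(\|z_t-a\|+\|q_t\|\big).
\]
Sum over $(k,k+h]$ and use \eqref{e:regret} and \eqref{e:near}:
\[
\|p-a\|^2\le\tfrac12\|\hz_k-p\|^2+O(\sqrt cD_0^2)\le\tfrac12\|p-a\|^2+O(\sqrt cD_0^2).
\]
Thus $\|p-a\|\lesssim c^{1/4}D_0$. The error bound at $p$ gives $\dist(p,\Z_*)\le(\beta/\mu)\|p-a\|\le\|p-a\|$. Hence $a_k$ and $\hz_k$ are both within $O(c^{1/4}D_0)$ of one equilibrium.

Now fix $c$ small enough for this distance to be at most $D_0/8$. Lemma~\ref{l:half} applies, and \eqref{e:iterate} holds with $T$ an absolute constant times $1/\gamma$. The displayed rate follows by substitution.
\end{proof}

\section{Discussion}\label{s:disc}
\paragraph{Comparison between theory and experiment:} In \cite{faa26}, the measured optimal step sizes scale as $m^{-3/2}$ for $n=1$ and $m^{-1}$ for $n=m/2+1$. The measured exponents scale as $t/m^3$ and $t/m$. Theorems~\ref{t:upper} and~\ref{t:lower} prove all four scaling laws. For the step sizes, note that $\varrho(\eta)\ge\exp(-Cn\eta^2\lambda_{\min}^2)$ forces an optimal step to be within a constant factor of the threshold.

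\paragraph{Alternative algorithms based on scheduling:} An undelayed method can be run under delay by interleaving $m+1$ copies, or by letting both players wait $m+1$ rounds per query~\cite{faa26,censor}. Applied to a restarted accelerated method, either scheme also gives the exponent $t/(\kappa m)$. We therefore do not claim that exponent as a new oracle complexity. Interleaving stores $\Theta(m)$ vectors, and waiting uses a schedule common to both players. Theorem~\ref{t:acc} attains the exponent with one time-invariant recursion that needs neither.

\paragraph{Limitations:} We have not optimized the absolute constants. The anchor requires a lower bound on $\mu$. Under bounded delay, our rate for WOGDA is tight in the worst case when $n=\Omega(m)$, since constant delay is a special case. We do not know whether condition \eqref{B} can be relaxed when $n=o(m)$.

\paragraph{Conclusion:} Optimally tuned WOGDA needs $\Theta(\kappa^2(n+m)^3/n^2)$ rounds per constant-factor decrease in regular bilinear games, and the same number suffices in constrained monotone games with an error bound. Extra prediction makes the dependence on the delay linear, and a moving anchor does the same for the condition number.

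\appendix
\section{Proof of Theorem \ref{t:lower}}\label{s:spec}
We follow the characteristic roots across the unit circle, a standard method for delay equations~\cite{cooke}. The matrix $A$ is unitarily diagonalizable, with eigenvalues $\pm i\lambda$ for the singular values $\lambda$ of $B$. Along an eigenvector for $i\lambda$, with $\alpha=\eta\lambda$, the update is
\[
\hz_{t+1}=\hz_t+i\alpha z_{t+1},\qquad z_{t+M+1}=\hz_t+i(N+1)\alpha z_{t+1}.
\]
Its characteristic polynomial is
\[
\chi_\alpha(\zeta)=(\zeta-1)\big(\zeta^M-i(N+1)\alpha\big)-i\alpha .
\]
The eigenvalue $-i\lambda$ gives the conjugate roots. For $\alpha>0$, the roots of $\chi_\alpha$ are the solutions of
\[
\psi(\zeta):=\frac{\zeta^M(\zeta-1)}{(N+1)\zeta-N}=i\alpha .
\]
Put $\bar N=N+1/2$, so that $\bar N-M=n-1/2$.

\paragraph{Step 1: the root near $1$.} Define
\[
F(\sigma)=N\psi(e^{\sigma/N})=\frac{Ne^{M\sigma/N}u}{1+\bar Nu},\qquad u=2\tanh\frac{\sigma}{2N}.
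\]
For $|\sigma|\le1/2$, we have $|u|\le2\tan(1/(4N))\le0.52/N$ and $|\bar Nu|\le0.78$. So $F$ is holomorphic and bounded there by an absolute constant. Its Taylor coefficients are real, and $F(\sigma)=\sigma-(n-1/2)\sigma^2/N+\cdots$. By Cauchy's estimates and Rouch\'e's theorem, $F$ has a holomorphic inverse, bounded by $1/2$, on a disc about $0$ of absolute radius. Hence, for an absolute $c_1>0$ and $|\omega|\le c_1$,
\[
F^{-1}(\omega)=\omega+\frac{n-1/2}N\omega^2+b_3\omega^3+O(|\omega|^4),\qquad b_3\in\mathbb R .
\]
Set $\omega=iN\alpha$. The odd powers are purely imaginary, so the root $\zeta=\exp(F^{-1}(\omega)/N)$ satisfies
\begin{equation}\label{e:root}
\log|\zeta|=-(n-\tfrac12)\alpha^2+O(N^3\alpha^4)\qquad(N\alpha\le c_1).
\end{equation}
The leading term appears in \cite{faa25}; we need the uniform remainder. As $\alpha\to0$, the other $M$ roots tend to $0$. Thus all roots lie in the open unit disc for small $\alpha>0$.

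\paragraph{Step 2: roots on the unit circle.} The point $1$ is not a root for $\alpha>0$. For $\theta\in(0,\pi]$, put $\xi=\frac12\cot(\theta/2)$. Then
\[
\psi(e^{i\theta})=\frac{e^{iM\theta}}{\bar N-i\xi}=\alpha(\theta)e^{i\Phi(\theta)},\qquad\alpha(\theta)=\frac1{\sqrt{\bar N^2+\xi^2}},\qquad\Phi(\theta)=M\theta+\arctan\frac\xi{\bar N}.
\]
So $e^{\pm i\theta}$ is a root exactly when $\alpha=\alpha(\theta)$ and $\Phi(\theta)\equiv\pm\pi/2\pmod{2\pi}$. Using $\xi'=-(\xi^2+1/4)$, we find
\begin{equation}\label{e:phase}
\Phi'(\theta)=-(n-\tfrac12)+\bar N(\bar N^2-\tfrac14)\alpha(\theta)^2 .
\end{equation}
The function $\alpha(\theta)$ is strictly increasing, so $\Phi$ is strictly convex. Also $\Phi>0$, $\Phi(0+)=\pi/2$, $\Phi'(0+)<0$, and $\Phi(\pi/(2M))>\pi/2$. Therefore $\Phi=\pi/2$ at exactly one point $\theta_*$, which lies in $(0,\pi/(2M))$. Moreover, $0<\Phi<\pi/2$ on $(0,\theta_*)$ and $\Phi'>0$ on $[\theta_*,\pi]$.

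On $(0,\pi/(2M))$, the equation $\Phi=\pi/2$ is equivalent to $\tan(M\theta)=\bar N/\xi$, which is the equation in the theorem. It gives $\alpha(\theta_*)=\sin(M\theta_*)/\bar N=\alpha_*$. Thus no root lies on the circle for $0<\alpha<\alpha_*$. By Step 1 and continuity, all roots are then inside it.

Roots lie on the circle for only finitely many $\alpha$, the smallest being $\alpha_*$. At each such root, $\operatorname{Re}(\zeta\psi'/\psi)=\Phi'(\theta)>0$. The root is therefore simple, and
\[
\frac{d\log|\zeta|}{d\log\alpha}=\operatorname{Re}\frac{\psi}{\zeta\psi'}>0 .
\]
Every crossing is outward, so some root has modulus at least $1$ for each $\alpha\ge\alpha_*$. This proves that $\varrho(\eta)<1$ if and only if $\eta\lambda_{\max}<\alpha_*$.

\paragraph{Step 3: size of the threshold.} The lower bound in \eqref{e:thr} follows from $\Phi'(\theta_*)>0$ and \eqref{e:phase}. Put $\phi=M\theta_*$ and $s=\tan(\phi/2)<1$. Convexity of the tangent gives
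\[
\frac{2s}{1-s^2}=\tan\phi=2\bar N\tan\frac\phi{2M}\le\frac{2\bar Ns}M .
\]
Hence $s^2\le(n-1/2)/\bar N$. Since $\sin\phi\le2s$, the upper bound follows.

\paragraph{Step 4: lower bound on the spectral radius.} If $\eta\lambda_{\max}\ge\alpha_*$, then $\varrho(\eta)\ge1$ and both bounds hold. Otherwise, let $\alpha=\eta\lambda_{\min}$. By \eqref{e:thr},
\[
N^3\alpha^2\le4n/\kappa^2\le4n .
\]
Both bounds therefore follow once we find a root of $\chi_\alpha$ with $\log|\zeta|\ge-O(n\alpha^2)$. If $N\alpha\le c_1$, then \eqref{e:root} provides one. If $N\alpha>c_1$, then $n\alpha\ge(N\alpha)^3/4\ge c_1^3/4$, so it suffices to find a root with $\log|\zeta|\ge-9\alpha$.

Suppose first that $M\alpha\le1/5$. On the circle $|\zeta-1|=2\alpha$, we have $|\zeta^M-1|\le e^{2/5}-1<1/2$, so $\operatorname{Re}\zeta^M>1/2$. Thus $|(\zeta-1)(\zeta^M-i(N+1)\alpha)|>\alpha$ there. By Rouch\'e's theorem, $\chi_\alpha$ has a root inside this circle, and its modulus is at least $1-2\alpha\ge e^{-3\alpha}$.

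Suppose instead that $M\alpha>1/5$. The moduli of the $M+1$ roots have product $|\chi_\alpha(0)|=N\alpha>1/5$. Hence some root satisfies $\log|\zeta|\ge-(\log5)/(M+1)\ge-9\alpha$. \qed

\section{Lower Bound for Linear-Span Methods}\label{s:span}
This is the classical Chebyshev argument (see \cite{ibrahim} for lower bounds in games), combined with the degree count for delays of \cite{arjevani}. Under constant delay, a linear-span method chooses
\[
x_s\in x_0+\operatorname{span}\{By_r:1\le r\le s-M\},\qquad y_s\in y_0+\operatorname{span}\{B^{\mathrm T}x_r:1\le r\le s-M\}.
\]
Fix $\kappa>1$ and $t\ge1$, and put $d=\lceil t/(2M)\rceil$. Let $\lambda_0^2,\dots,\lambda_d^2$ be the extremal points of the Chebyshev polynomial $T_d$, rescaled to $[1,\kappa^2]$. Let $l_j$ be the Lagrange basis polynomials for these points. Take $B=\operatorname{diag}(\lambda_j)$, $y_0=0$, and $x_{0,j}=|l_j(0)|^{1/2}$. The signs of $l_j(0)$ alternate, so
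\[
\|x_0\|^2=\sum_j|l_j(0)|=T_d\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^d .
\]
By induction, $x_s$ and $y_s$ are obtained by applying to $x_0$ an even and an odd polynomial in $B$, respectively, of degree at most $(s-1)/M$. The even one has constant term $1$. So $x_t=f(B^2)x_0$ with $\deg f\le d$ and $f(0)=1$. Cauchy--Schwarz gives $1=\sum_jl_j(0)f(\lambda_j^2)\le\|x_0\|\|x_t\|$. Therefore
\[
\|z_t\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lceil t/(2(m+1))\rceil}\|z_0\| .
\]
For $\kappa\ge2$, this matches the exponent of Theorem~\ref{t:acc} up to an absolute constant.

\end{document}
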